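# Computational Limits of Sparse Vector Autoregression with Common Response and Predictor Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse vector autoregression (VAR) with common response and predictor factors has three loading matrices, with $s_c$, $s_r$ and $s_p$ nonzero rows. Its existing guarantee requires a sample size $T$ of order $(s_c+s_r)(s_c+s_p)\log p$ in dimension $p$. This article determines how far that requirement can be lowered. We consider stable VAR(1) models of fixed rank, with nonzero singular values of order $\sigma$ and sub-Gaussian innovations whose covariance is unknown and well conditioned. For sparsity levels up to $\sqrt p$, a polynomial-time estimator needs only $T\sigma^2\gtrsim(s_c^2+s_rs_p)\log p$. Under the planted clique conjecture, and for $\sigma=p^{-\nu}$ with any $\nu>0$, this cannot be improved by a power of $p$. The threshold is also found for denser loadings. The saving comes from the factors being common: if the two copies of the common loading may differ, the full product is necessary under the same conditions. An example with polynomially small singular values shows that the cross term $s_cs_p$ returns with three lags.

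*Keywords*: Factor model, High-dimensional time series, Planted clique, Sparsity, Statistical–computational gap

## 1 Introduction

Panels of economic series are often wider than they are long, and an autoregression can then be fitted only under structural restrictions. For the $p$-dimensional model

$$y_t=Ay_{t-1}+\varepsilon_t,\qquad 1\le t\le T,\tag{1.1}$$

Wang, Zhang, Li and Tsay (2022), hereafter WZLT, proposed the rank-$r$ decomposition

$$A=[C\ R]\,D\,[C\ P]^\top .\tag{1.2}$$

The $d$ columns of $C$ load the common factors, which act both as responses and as predictors. The columns of $R$ and $P$ load the response-specific and predictor-specific factors. For $p\gg T$, the three matrices are assumed to have at most $s_c$, $s_r$ and $s_p$ nonzero rows. Write $s=s_c+s_r+s_p$.

Theorem 7 of WZLT gives an error of order at most $\sqrt{s\log p/T}$ for hard-thresholded gradient descent. The algorithm starts from the Lasso, whose error must be small relative to the smallest nonzero singular value $\sigma$ of $A$. The guarantee therefore requires

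$$T\sigma^2\gtrsim(s_c+s_r)(s_c+s_p)\log p.\tag{1.3}$$

The discussion following that theorem quotes the smaller requirement $T\gtrsim s\log p$. We show that, for efficient algorithms, the correct requirement is in general neither of these.

The first contribution is a polynomial-time estimator that removes the cross terms $s_cs_r$ and $s_cs_p$ from (1.3). It learns a common factor in whichever of its two roles is cheaper, and then reuses it in the other role.

The second contribution is a matching lower bound under the planted clique conjecture. We also solve the *untied* model, in which the second $C$ in (1.2) is replaced by another matrix of the same sparsity. The table gives the critical order of $T\sigma^2$, up to factors $p^{o(1)}$, for stable, well-conditioned models of fixed rank with sparsity levels at most $\sqrt p$. The lower bounds take $\sigma=p^{-\nu}$ with arbitrary $\nu>0$, and those in the last column rest on the conjecture.

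| Model | Any estimator | Polynomial time |
|---|---|---|
| Common factors | $s_c+s_r+s_p$ | $s_c^2+s_rs_p$ |
| Untied | $s_c+s_r+s_p$ | $(s_c+s_r)(s_c+s_p)$ |

WZLT motivate common factors by the reduction in the number of parameters, which is at most a factor of two. The computational benefit can be a power of $p$. For $s_p\asymp1$, $s_c\asymp p^{1/4}$ and $s_r\asymp p^{1/2}$, the untied model needs $p^{3/4}$, whereas the common-factor model reaches the statistical limit $p^{1/2}$.

The third contribution concerns higher lag orders. We construct a VAR(3) model whose common factors are marginally white noise, and for which the term $s_cs_p$ is again necessary.

The closest earlier work is Gao, Ma and Zhou (2017). They estimate sparse canonical directions from independent data under a product-of-sparsities condition, and derive its necessity from planted clique when the two sparsities are equal. Quadratic barriers for sparse principal components are due to Berthet and Rigollet (2013) and Brennan and Bresler (2019). Two-way sparse reduced-rank regression is studied by Ma, Ma and Sun (2020) and Yu, Gupta and Kolar (2020). Agterberg (2026) and Song, Yang and Ma (2026) obtain limits for subspaces shared by several matrices. These results do not cover a sparse matrix whose row and column spaces partly coincide.

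Our estimator uses diagonal screening (Johnstone and Lu, 2009) and iterative hard thresholding (Jain, Tewari and Kar, 2014). That one easily found direction can start a sparse power iteration is known from Lee, Wu and Bresler (2018). Our reduction begins with techniques of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018, 2019). It then turns one noisy copy of $A$ into a whole trajectory, feedback included. This step is a sequential form of Gaussian data splitting (Rasines and Young, 2023), and a related scalar simulation appears in Smith and Thakurta (2022).

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_j(M)$ for the $j$-th singular value, $\mathcal M(M)$ for the column space, and $\Pi_{\mathcal W}$ for the projector onto $\mathcal W$. The operator $\mathrm{HT}(z,k)$ keeps the $k$ entries of $z$ of largest magnitude. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $r$ and the constant $K$ below. All proofs are in the appendices.

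## 2 Sparse VAR with Common Response and Predictor Factors

### 2.1 Model and assumptions

Fix integers $0<d<r$ and a constant $K\ge2$. Let $0<\sigma\le1$ and $p\ge3$. We observe a stationary solution $y_0,\dots,y_T$ of (1.1).

**Assumption 1.** Equation (1.2) holds, and $U=[C\ R]$ and $V=[C\ P]$ have orthonormal columns. The matrices $C$, $R$, $P$ have at most $s_c$, $s_r$, $s_p$ nonzero rows. The singular values of $D$ lie in $[\sigma,K\sigma]$.

**Assumption 1′** (untied model). The same holds with $V=[C'\ P]$, where $C'\in\mathbb R^{p\times d}$ has at most $s_c$ nonzero rows and $A=UDV^\top$.

**Assumption 2.** For all $j\ge0$, $\|A^j\|\le Ke^{-j/K}$. Moreover, $K^{-1}I\preceq\Sigma_\varepsilon\preceq KI$.

**Assumption 3.** The innovations are $\varepsilon_t=\Sigma_\varepsilon^{1/2}\zeta_t$. The $\zeta_t$ are i.i.d., with independent entries of mean zero and variance one satisfying $\mathbb Ee^{x\zeta_{it}}\le e^{Kx^2/2}$ for all real $x$.

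No lower bound on the angles between $\mathcal M(R)$ and $\mathcal M(P)$ is imposed.

Let $\Gamma_0=\mathrm{var}(y_t)$, $\Gamma_1=\mathbb Ey_ty_{t-1}^\top=A\Gamma_0$ and $\beta=K^3/(1-e^{-2/K})$. Then

$$K^{-1}I\preceq\Gamma_0\preceq\beta I,\qquad \mathcal M(\Gamma_1)=\mathcal M(U),\qquad \sigma_r(U^\top\Gamma_1V)\ge\sigma/K.\tag{2.1}$$

Put $s_u=s_c+s_r$ and $s_v=s_c+s_p$. For each sparsity level write $\bar s_\bullet=\min(s_\bullet,\sqrt p)$, and define

$$N_{\rm com}=\bar s_c^{\,2}+\bar s_r\bar s_p,\qquad N_{\rm unt}=\bar s_u\bar s_v .$$

### 2.2 The two roles of a common factor

Suppose that $s_p\ll s_c\ll s_r$. The part of $A$ leading from $C$ to $R$ may be spread over $s_cs_r$ small entries, which makes it hard to find directly. However, $C$ is also a response loading, and its rows of $A$ contain only $O(s_c^2)$ nonzero entries. Once $C$ has been learned there, it can serve as a regressor, and $R$ becomes easy to estimate.

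When $s_r\ll s_c\ll s_p$, the unknown correlation among the predictors prevents us from simply transposing this argument. We use instead the following property: every predictor-specific direction reaches a response-specific factor within $d+1$ steps.

**Proposition 1.** *Under Assumption 1, every $h\in\mathbb R^p$ satisfies*

$$\|V^\top h\|\lesssim\|C^\top h\|+\sum_{k=1}^{d+1}\|R^\top(A/\sigma)^kh\|.\tag{2.2}$$

Thus $P$ can be reached from $R$ by repeated regression on the past. This fails in the untied model, where $A^2$ can vanish.

## 3 High-Dimensional Estimation Methods

The ranks, the sparsity levels and $K$ are taken as known. The method does not use $\sigma$ or $\Sigma_\varepsilon$. It has two integer tuning constants, $\gamma\ge 2$ and $L\ge r$.

### 3.1 Forward and backward maps

Let $\widehat\Gamma_0=T^{-1}\sum_{t=1}^Ty_{t-1}y_{t-1}^\top$ and $\widehat\Gamma_1=T^{-1}\sum_{t=1}^Ty_ty_{t-1}^\top$. The forward map $\mathsf f(x)=\mathrm{HT}(\widehat\Gamma_1x,s_u)$ estimates $\Gamma_1x$.

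The backward map $\mathsf b(w)$ estimates $A^\top w$ by a sparse regression of $w^\top y_t$ on $y_{t-1}$. It is the result of $T$ iterations, started at zero, of

$$z\leftarrow\mathrm{HT}\big(z-\beta^{-1}(\widehat\Gamma_0z-\widehat\Gamma_1^\top w),\ \gamma s_v\big).\tag{3.1}$$

### 3.2 Initialization by screening

With $n=\lfloor T/3\rfloor$, let $\widehat\Gamma'$ and $\widehat\Gamma''$ be the averages of $y_ty_{t-1}^\top$ over $1\le t\le n$ and over $2n<t\le3n$. Let $e_j$ be the coordinate vectors. We define one Gram matrix for each side.

- **Predictors.** If $s_u\le\sqrt p$, let $\widehat G_v$ have entries $\langle\mathsf f(e_j),\mathsf f(e_k)\rangle$. Otherwise let it be the symmetric part of $\widehat\Gamma'^\top\widehat\Gamma''$.
- **Responses.** If $s_v\le\sqrt p$, let $\widehat G_u$ have entries $\langle\mathsf b(e_j),\mathsf b(e_k)\rangle$. Otherwise let it be the symmetric part of $\widehat\Gamma'\widehat\Gamma''^\top$.

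For a symmetric matrix $\widehat G$, let $J$ index its $\min(Lm,p)$ largest diagonal entries. Denote by $\mathrm{SCR}(\widehat G,m)$ the span of the top $r$ eigenvectors of $\widehat G_{JJ}$, padded with zeros.

### 3.3 The algorithm

**Algorithm 1** (with input $N=N_{\rm com}$ or $N=N_{\rm unt}$).

1. If $N<p$, set $m_u=\min(s,\lfloor2N/\bar s_v\rfloor)$ and $m_v=\min(s,\lfloor2N/\bar s_u\rfloor)$, and compute $\mathcal W_0=\mathrm{SCR}(\widehat G_u,m_u)$ and $\mathcal X_0=\mathrm{SCR}(\widehat G_v,m_v)$. If $N\ge p$, let $\mathcal W_0$ be the top-$r$ left singular subspace of $\widehat\Gamma_1$.
2. For $k=0,\dots,d$, apply $\mathsf b$ to an orthonormal basis of $\mathcal W_k$, and let $\mathcal W_{k+1}$ be the span of the results.
3. Let $Q$ be an orthonormal basis of $\mathcal X_0+\mathcal W_0+\dots+\mathcal W_{d+1}$ if $N<p$, and of $\mathcal W_1$ if $N\ge p$.
4. Apply $\mathsf f$ to each column of $Q$ to form a matrix $Z$. Let $\widehat u_1,\dots,\widehat u_r$ be its top left singular vectors.
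5. Return $\widehat A=\sum_{i=1}^r\widehat u_i\,\mathsf b(\widehat u_i)^\top$.

The running time is polynomial in $p$ and $T$. Line 2 reuses predictor loadings as responses, and line 3 reuses response loadings as predictors.

## 4 Computational and Statistical Analysis

### 4.1 Upper bounds

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold. There are constants $\gamma$, $L$ and $c_0$, depending only on $r$ and $K$, such that*

$$\|\widehat A-A\|_{\rm F}\lesssim\sqrt{s\log p/T}$$

*with probability $1-O(1/p)$ in each of the following cases.*

*(a) Assumption 1 holds, $T\sigma^2\ge c_0(N_{\rm com}+s)\log p$, and $\widehat A$ is given by Algorithm 1 with $N=N_{\rm com}$.*

*(b) Assumption 1′ holds, $T\sigma^2\ge c_0(N_{\rm unt}+s)\log p$, and $\widehat A$ is given by Algorithm 1 with $N=N_{\rm unt}$.*

*(c) Assumption 1 or 1′ holds, $T\sigma^2\ge c_0s\log p$, and lines 1–3 are replaced by the exhaustive search in Appendix A.2.*

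The error rate is that of WZLT, with $\log p$ in place of $\log(ep/s)$. When all three sparsity levels are at most $\sqrt p$, we have $N_{\rm com}+s\asymp s_c^2+s_rs_p$.

### 4.2 Lower bounds

Fix $a_c,a_r,a_p\in[0,1]$ and $\nu,\theta>0$, and let $p\to\infty$ with

$$s_\bullet=r+\lfloor p^{a_\bullet}\rfloor,\qquad\sigma=p^{-\nu},\qquad T=\lceil p^\theta\rceil.\tag{4.1}$$

We say that an estimator *succeeds* on a class of models if

$$\liminf_{p\to\infty}\ \inf\ \mathbb P\big(\|\widehat A-A\|_{\rm F}\le\sigma/10\big)\ge2/3,$$

where the infimum is over the class. The *common-factor class* consists of the Gaussian models satisfying Assumptions 1 and 2. The *untied class* uses Assumption 1′ instead. With $\bar a_\bullet=\min(a_\bullet,1/2)$, define

$$\begin{aligned}
\theta_{\rm stat}&=2\nu+\max(a_c,a_r,a_p),\\
\theta_{\rm com}&=\max\{\theta_{\rm stat},\ 2\nu+2\bar a_c,\ 2\nu+\bar a_r+\bar a_p\},\\
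\theta_{\rm unt}&=\max\{\theta_{\rm stat},\ 2\nu+\max(\bar a_c,\bar a_r)+\max(\bar a_c,\bar a_p)\}.
\end{aligned}$$

**Assumption 4** (planted clique conjecture). Let $0<\kappa<1/2$. Consider testing the random graph $G(n,1/2)$ against the same graph with a clique added on $\lfloor n^\kappa\rfloor$ uniformly chosen vertices. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $n$.

As in Brennan, Bresler and Huleihel (2018), we ignore rounding and allow sampling from explicit one-dimensional densities.

**Theorem 2.** *Consider the scaling (4.1).*

*(a) If $\theta<\theta_{\rm stat}$, no estimator succeeds on either class.*

*(b) Under Assumption 4, if $\theta<\theta_{\rm com}$, no randomized polynomial-time estimator succeeds on the common-factor class.*

*(c) Under Assumption 4, if $\theta<\theta_{\rm unt}$, no randomized polynomial-time estimator succeeds on the untied class.*

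By Theorem 1, an estimator of the stated kind succeeds as soon as $\theta$ exceeds the corresponding threshold. All three exponents are therefore exact. In particular, the common-factor model has no gap between the statistical and computational exponents precisely when

$$\max(2\bar a_c,\ \bar a_r+\bar a_p)\le\max(a_c,a_r,a_p).$$

**Remark 1.** The hard instances have $R^\top P=0$, condition number at most two and $\|\Sigma_\varepsilon-I\|\to0$. Their difficulty does not come from small angles, poor conditioning or slow mixing.

### 4.3 The case of VAR($\ell$) models

WZLT also consider $y_t=\sum_{k=1}^\ell A_ky_{t-k}+\varepsilon_t$ with loadings shared across lags. Take $\ell=3$, two common factors, one predictor-specific factor and no response-specific factor:

$$A_k=CD_k[C\ P]^\top,\qquad C\in\mathbb R^{p\times2},\quad P\in\mathbb R^{p\times1},\tag{4.2}$$

where $[C\ P]$ has orthonormal columns. Use the scaling (4.1) with $r=3$.

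**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following holds. Let $0<a_c\le a_p\le1/2$ and $\theta<2\nu+a_c+a_p$. Consider the stationary Gaussian models (4.2) with sparsity levels $s_c$ and $s_p$ that satisfy $I/2\preceq\Sigma_\varepsilon\preceq2I$, $\max_k\|A_k\|\le2\sigma$ and*

$$\sigma_2([A_1\ A_2\ A_3])\ge c_1\sigma,\qquad\sigma_3([A_1^\top\ A_2^\top\ A_3^\top])\ge c_1\sigma^2 .$$

*Under Assumption 4, no randomized polynomial-time estimator of $A=[A_1\ A_2\ A_3]$ succeeds on this class.*

A direct analogue of Theorem 1(a) would require only $s_c^2+s_p$ here. Taking $a_c<a_p$ and $\nu$ small shows that no such analogue holds under Assumption 4, even at the price of any fixed power of the inverse singular values.

## 5 Conclusion and Discussion

In the sparse VAR(1) model, common factors leave the statistical exponent unchanged but can lower the computational one. Of the four terms in the product (1.3), two can be removed, and the other two are forced by the planted clique conjecture once the sparsity levels are capped at $\sqrt p$.

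Two questions remain open. First, the reduction needs $\sigma$ to decay polynomially, although the exponent may be arbitrarily small. It does not treat constant $\sigma$ or determine logarithmic factors. Second, Theorem 3 gives only a lower bound, and the full threshold for several lags is not determined here.

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics* 43.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

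Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Annals of Statistics* 45.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *JASA* 104.

Lee, K., Wu, Y. and Bresler, Y. (2018). Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Transactions on Information Theory* 64.

Li, X., Arora, R., Liu, H., Haupt, J. and Zhao, T. (2016). Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv preprint.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statistica Sinica* 30.

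Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics* 43.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv preprint.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Wang, D., Zhang, X., Li, G. and Tsay, R. S. (2022). High-dimensional vector autoregression with common response and predictor factors. arXiv:2203.15170.

Yu, M., Gupta, V. and Kolar, M. (2020). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. *Electronic Journal of Statistics* 14.

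## Appendix A Analysis of the estimator

### A.1 Proof of Proposition 1

Put $D_0=D/\sigma$, $H=V^\top U=\mathrm{diag}(I_d,P^\top R)$, $z=V^\top h$ and $E=\mathbb R^d\times\{0\}\subset\mathbb R^r$. Then

$$z_k:=U^\top(A/\sigma)^kh=(D_0H)^{k-1}D_0z,$$

and the right side of (2.2) equals $\|\Pi_Ez\|+\sum_{k=1}^{d+1}\mathrm{dist}(z_k,E)$.

This expression is homogeneous in $z$. It is continuous on the compact set where $\|z\|=1$, $\|P^\top R\|\le1$ and the singular values of $D_0$ lie in $[1,K]$. That set does not depend on $p$, so it suffices to show that the expression never vanishes on it.

Suppose that $z\perp E$ and $z_1,\dots,z_{d+1}\in E$. Since $H$ is the identity on $E$, we have $z_k=D_0^kz$. These $d+1$ vectors are linearly dependent, so $\sum_{k=j}^{d+1}\alpha_kD_0^kz=0$ for some $j\ge1$ with $\alpha_j\ne0$. Multiplying by $D_0^{-j}$ gives $z\in\mathrm{span}(z_1,\dots,z_d)\subseteq E$. Hence $z=0$, a contradiction. ∎

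### A.2 Proof of Theorem 1

Let $\lambda=\sqrt{\log p/T}$ and $\epsilon=L^{-1/4}$, and work on the event of Lemma A.1. We choose $L$ first, and then take $c_0$ large in terms of $L$. The implied constants in Steps 1 and 2 depend on neither.

Every input to $\mathsf f$ or $\mathsf b$ is $O(Ls)$-sparse, except for the basis of $\mathcal W_0$ when $N\ge p$, which is $N$-sparse. By Lemma A.1(ii), each application of these maps in lines 2–5 has error $O(\epsilon\sigma)$.

We use one perturbation bound twice. Suppose that $\mathcal M(Z_0)=\mathcal M(U)$ and that $\Pi$ projects onto the top-$r$ left singular subspace of a matrix $Z$. Then $\|(I-\Pi)Z_0\|\le\sigma_{r+1}(Z)+\|Z-Z_0\|\le2\|Z-Z_0\|$, and so

$$\|(I-\Pi)U\|\le2\|Z-Z_0\|/\sigma_r(Z_0).\tag{A.1}$$

*Step 1. (Directions captured by the initialization)*

Let $N<p$. The error levels in Lemma A.1(iii) satisfy $m_v\eta_v^2+m_u\eta_u^2\lesssim N\lambda^2\le\sigma^2/c_0$, so Lemma A.2 applies to both screens. For every $m_v$-sparse unit vector $x$,

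$$\|\Gamma_1(I-\Pi_{\mathcal X_0})x\|\lesssim\epsilon\sigma.\tag{A.2}$$

Call a unit vector $w\in\mathcal M(U)$ *visible* if it is $m_u$-sparse. Both $M=A^\top$ and $M=\Gamma_1^\top$ satisfy $\|Mz\|\ge(\sigma/K)\|U^\top z\|$ for all $z$. For visible $w$, Lemma A.2 therefore gives

$$\mathrm{dist}(w,\mathcal W_0)^2=w^\top(I-\Pi_{\mathcal W_0})w\le\|U^\top(I-\Pi_{\mathcal W_0})w\|\lesssim\epsilon^2 .$$

If $N\ge p$, call every unit vector of $\mathcal M(U)$ visible. The same bound on the distance then follows from (A.1) and $\|\widehat\Gamma_1-\Gamma_1\|\lesssim\lambda\sqrt p$.

In both cases, every visible $w$ satisfies

$$\mathrm{dist}\big((A^\top/\sigma)^kw,\ \mathcal W_k\big)\lesssim\epsilon,\qquad0\le k\le d+1.\tag{A.3}$$

To see this by induction, write $(A^\top/\sigma)^kw=\sum_i\alpha_iw_i+e$. Here the $w_i$ are the basis of $\mathcal W_k$ used in line 2, $\|\alpha\|\le K^k$ and $\|e\|\lesssim\epsilon$. Then $(A^\top/\sigma)^{k+1}w$ differs from $\sigma^{-1}\sum_i\alpha_i\mathsf b(w_i)\in\mathcal W_{k+1}$ by $O(\epsilon)$.

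*Step 2. (Lower bound for $\sigma_r(\Gamma_1Q)$)*

Fix a unit vector $u\in\mathcal M(U)$, and put $h=\Gamma_1^\top u/\sigma$ and $\Delta=\|Q^\top h\|+\epsilon$. By (2.1), $\|h\|\lesssim1$ and $\|V^\top h\|\ge1/K$. We claim that

$$\|V^\top h\|\lesssim\Delta.\tag{A.4}$$

For $N<p$, the bounds (A.2) and (A.3) give

$$|h^\top x|\lesssim\Delta\quad\text{for every }m_v\text{-sparse unit vector }x,\tag{A.5}$$

$$|w^\top(A/\sigma)^kh|\lesssim\Delta\quad\text{for every visible }w\text{ and }0\le k\le d+1.\tag{A.6}$$

For $N\ge p$, (A.6) holds with $k=1$.

If all unit vectors of $\mathcal M(U)$ are visible, then (A.6) with $k=1$ gives $\|V^\top h\|\le\|U^\top Ah\|/\sigma\lesssim\Delta$. This settles the case $N\ge p$.

In part (b) with $N<p$, either $s_u<\sqrt p$ or $s_v<\sqrt p$. In the first case $m_u\ge s_u$, and all unit vectors of $\mathcal M(U)$ are visible. In the second case $m_v\ge s_v$, and (A.5) gives the claim.

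Now consider part (a) with $N<p$. Both $s_c$ and $s_0=\min(s_r,s_p)$ are below $\sqrt p$, and $s_cs_0\le(s_c^2+s_0^2)/2\le N/2$. Hence

$$s_c\min(\bar s_u,\bar s_v)\le s_c^2+s_cs_0\le2N .$$

Thus $s_c\le m_v$ or $s_c\le m_u$. By (A.5), or by (A.6) with $k=0$, we obtain $\|C^\top h\|\lesssim\Delta$. There are two cases for the specific factors.

- If $s_p\le s_r$, then $s_p\bar s_u\le s_0s_c+\bar s_r\bar s_p\le2N$. So $s_p\le m_v$, and (A.5) gives $\|P^\top h\|\lesssim\Delta$. This proves (A.4).
- If $s_r<s_p$, the same calculation gives $s_r\le m_u$. The columns of $R$ are then visible, and (A.4) follows from (A.6) and Proposition 1.

Fix $L$ so large that (A.4) and $\|V^\top h\|\ge1/K$ force $\|Q^\top h\|\gtrsim1$. Since $u$ was arbitrary,

$$\sigma_r(\Gamma_1Q)\gtrsim\sigma.\tag{A.7}$$

*Step 3. (Estimation error)*

With $L$ fixed, $Q$ has $O(1)$ columns, each $O(s)$-sparse. Lemma A.1(ii) gives $\|Z-\Gamma_1Q\|\lesssim\lambda\sqrt s$. For large $c_0$ we have $\sigma_r(Z)>0$, so the $\widehat u_i$ lie in $\mathcal M(Z)$ and are indeed $O(s)$-sparse. Let $\Pi=\sum_i\widehat u_i\widehat u_i^\top$. By Lemma A.1(ii), (A.1) and (A.7),

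$$\|\widehat A-A\|_{\rm F}\le\|\widehat A-\Pi A\|_{\rm F}+\|(I-\Pi)U\|\,\|A\|_{\rm F}\lesssim\lambda\sqrt s .$$

This proves (a) and (b).

*Step 4. (Exhaustive search)*

Choose index sets with $|I|\le s_u$ and $|J|\le s_v$ to maximize $\sigma_r((\widehat\Gamma_1)_{IJ})$. Let $Q$ contain the top $r$ right singular vectors of this submatrix, padded with zeros.

Comparing with the true supports, (2.1) and Lemma A.1(i) show that the maximum is at least $\sigma/K-O(\lambda\sqrt s)$. A second use of Lemma A.1(i) gives $\sigma_r(\Gamma_1Q)\ge\sigma/K-O(\lambda\sqrt s)$. Thus (A.7) holds, and Step 3 proves (c). ∎

### A.3 Auxiliary lemmas

Let $M$ have columns $g_1,\dots,g_p$. We call a symmetric matrix $\widehat G$ an *$\eta$-Gram estimate for $M$* if, for all $j$ and $k$,

$$|\widehat G_{jk}-\langle g_j,g_k\rangle|\le\eta(\|g_j\|+\|g_k\|)+\eta^2 .$$

**Lemma A.1.** *Suppose that Assumption 1 or 1′ and Assumptions 2 and 3 hold. Let $\gamma$ be large in terms of $K$, and let $T/(s\log p)$ exceed a sufficiently large constant. With probability $1-O(1/p)$, the following hold for all $k\le T/(8\log p)$ and all $k$-sparse unit vectors $w$ and $x$.*

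*(i) $|w^\top(\widehat\Gamma_j-\Gamma_j)x|\lesssim\lambda\sqrt k$ for $j=0,1$.*

*(ii) $\|\mathsf f(x)-\Gamma_1x\|\lesssim\lambda\sqrt{k+s_u}$ and $\|\mathsf b(w)-A^\top w\|\lesssim\lambda\sqrt{k+s_v}$.*

*(iii) $\widehat G_v$ is an $\eta_v$-Gram estimate for $\Gamma_1$, and $\widehat G_u$ is an $\eta_u$-Gram estimate for $A^\top$ or $\Gamma_1^\top$, where $\eta_v^2\lesssim\lambda^2\bar s_u$ and $\eta_u^2\lesssim\lambda^2\bar s_v$.*

*Proof.* (i) This is a standard argument; compare Basu and Michailidis (2015). The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a vector $\zeta$ with independent centered sub-Gaussian entries,

$$|\zeta^\top F\zeta-\mathbb E\zeta^\top F\zeta|\lesssim\sqrt q\,\|F\|_{\rm F}+q\|F\|$$

with probability at least $1-2e^{-q}$. It extends to infinite sequences by truncation.

For fixed unit vectors, $(w^\top y_t)_{t\le T}$ and $(x^\top y_{t-1})_{t\le T}$ are images of $(\zeta_t)$ under linear maps of rank at most $T$ and norm at most $\sqrt K\sum_j\|A^j\|\lesssim1$. Hence, for $q\le T$,

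$$|w^\top(\widehat\Gamma_j-\Gamma_j)x|\lesssim\sqrt{q/T}\quad\text{with probability at least }1-2e^{-q}.\tag{A.8}$$

Take $1/4$-nets of the unit spheres on all supports of size $k\le p$. They contain at most $(9p)^{2k}\le p^{6k}$ pairs, and each supremum is at most twice the maximum over the nets. Apply (A.8) with $q=8k\log p$ and sum over $k$.

(ii) Let $S$ be the union of the supports of $\mathsf f(x)$ and of the $s_u$-sparse vector $\Gamma_1x$. Since $\mathsf f(x)$ is a best $s_u$-sparse approximation of $(\widehat\Gamma_1x)_S$,

$$\|\mathsf f(x)-\Gamma_1x\|\le2\|((\widehat\Gamma_1-\Gamma_1)x)_S\|,$$

and (i) applies.

For the backward map we use Lemma 3.3 of Li et al. (2016): if $z^*$ is $k^*$-sparse and $k'>k^*$, then

$$\|\mathrm{HT}(z,k')-z^*\|^2\le\Big(1+2\sqrt{k^*/(k'-k^*)}\Big)\|z-z^*\|^2 .$$

The vector $z^*=A^\top w$ is $s_v$-sparse and satisfies $\|z^*\|\le K$ and $\Gamma_0z^*=\Gamma_1^\top w$. The argument of $\mathrm{HT}$ in (3.1) differs from $z^*$ by

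$$(I-\widehat\Gamma_0/\beta)(z-z^*)+\beta^{-1}\{(\widehat\Gamma_1-\Gamma_1)^\top w-(\widehat\Gamma_0-\Gamma_0)z^*\}.$$

Restrict that argument to the union $S$ of the supports of $z$, $z^*$ and the next iterate $z^+$. This does not change $z^+$. By (2.1) and (i), $\|(I-\widehat\Gamma_0/\beta)_{SS}\|\le1-1/(2K\beta)$. For large $\gamma$ it follows that

$$\|z^+-z^*\|\le\{1-1/(4K\beta)\}\|z-z^*\|+O(\lambda\sqrt{k+s_v}).$$

After $T$ iterations the contribution of the initial error is $O(T^{-1/2})$, which proves (ii).

(iii) For the matrices built from $\mathsf f(e_j)$ or $\mathsf b(e_j)$, the claim follows from (ii) and the Cauchy–Schwarz inequality.

For the split-sample matrices, replace $\varepsilon_t$, $t\le n$, by independent copies. This gives a stationary process $\tilde y_t$, independent of $\widehat\Gamma'$, with $y_t-\tilde y_t=A^{t-n}(y_n-\tilde y_n)$ for $t\ge n$. Let $\tilde\Gamma$ be the version of $\widehat\Gamma''$ computed from $\tilde y_t$. Then $\mathbb E\|\widehat\Gamma''-\tilde\Gamma\|_{\rm F}\lesssim pe^{-n/K}$. By Markov's inequality, $\|\widehat\Gamma''-\tilde\Gamma\|_{\rm F}\lesssim p^2e^{-n/K}\lesssim\lambda$ with probability at least $1-1/p$.

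Let $g_j$, $g_j'$, $g_j''$ be the columns of $\Gamma_1$, $\widehat\Gamma'$, $\widehat\Gamma''$. Apply (A.8), with $n$ observations and $q=3\log p$, to $\widehat\Gamma'$ and, conditionally on $\widehat\Gamma'$, to $\tilde\Gamma$. With probability $1-O(1/p)$, for all $j$ and $k$,

$$\|g_j'-g_j\|\lesssim\lambda\sqrt p,\qquad|\langle g_j'-g_j,g_k\rangle|\lesssim\lambda\|g_k\|,\qquad|\langle g_j',g_k''-g_k\rangle|\lesssim\lambda\|g_j'\|.$$

Therefore

$$|\langle g_j',g_k''\rangle-\langle g_j,g_k\rangle|\lesssim\lambda(\|g_j\|+\|g_k\|)+\lambda^2\sqrt p,$$

which gives $\eta_v^2\lesssim\lambda^2\sqrt p$. The same argument applied to rows treats $\widehat G_u$. ∎

**Lemma A.2.** *Let $\mathrm{rank}(M)\le r$ and $\|M\|_{\rm F}\lesssim\sigma$. Let $\widehat G$ be an $\eta$-Gram estimate for $M$, with $m\eta^2\le\sigma^2/L^3$, and put $\mathcal X=\mathrm{SCR}(\widehat G,m)$. Then every $m$-sparse unit vector $x$ satisfies $\|M(I-\Pi_{\mathcal X})x\|^2\lesssim\sigma^2/L$.*

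*Proof.* Put $G=M^\top M$. The diagonal entries satisfy

$$G_{jj}/2-3\eta^2\le\widehat G_{jj}\le3G_{jj}/2+3\eta^2 .$$

For $j\notin J$, the entry $\widehat G_{jj}$ is at most the average of the diagonal over $J$. Hence $G_{jj}\le3\|M\|_{\rm F}^2/(Lm)+12\eta^2$. Summing over the support of $x$ gives $\|Mx_{J^c}\|^2\lesssim\sigma^2/L$.

Next,

$$e:=\|\widehat G_{JJ}-G_{JJ}\|_{\rm F}\le2\eta\sqrt{Lm}\,\|M\|_{\rm F}+Lm\eta^2\lesssim\sigma^2/L .$$

By Weyl's inequality, all eigenvalues of $\widehat G_{JJ}$ after the first $r$ are at most $e$. The vector $x'=(I-\Pi_{\mathcal X})x_J$ is supported on $J$, is orthogonal to $\mathcal X$ and has norm at most one. Thus $\|Mx'\|^2\le x'^\top\widehat Gx'+e\le2e$. The result follows from $(I-\Pi_{\mathcal X})x=x'+x_{J^c}$. ∎

## Appendix B Lower bounds

### B.1 Proof of Theorem 2

*Step 1. (Embedding a rank-one model)*

Call a stationary Gaussian VAR(1) of dimension at most $p-2r$ a *core* if its innovation covariance has eigenvalues in $[1/2,2]$ and its transition matrix is $\rho uv^\top$ with $\sigma\le|\rho|\le2\sigma$. The unit vectors $u$ and $v$ must either be equal or have disjoint supports.

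We extend a core to dimension $p$ by appending an independent, known VAR(1) with identity innovation covariance. Its transition matrix is a sum of $r-1$ terms of the form $\sigma e_ie_i^\top$ or $\sigma e_ie_j^\top$, each on fresh coordinates. These terms supply the remaining common and specific factors.

In the common-factor class we can thus make $u=v$ a column of $C$, or make $u$ and $v$ columns of $R$ and $P$. In the untied class, $u$ can be a column of either $C$ or $R$, and $v$ of either $C'$ or $P$, with $D$ a permuted diagonal matrix.

The extension adds fewer than $r$ nonzero rows to each loading matrix. Assumption 2 holds for large $p$, since $\|A\|\le2\sigma\to0$.

*Step 2. (Proof of part (a))*

The untied class contains the common-factor class, so it suffices to treat the latter. Let $a=\max(a_c,a_r,a_p)$. A core with identity innovation covariance and $|\rho|=\sigma\le1/2$ has Kullback–Leibler divergence from standard white noise at most

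$$\tfrac12\mathrm{tr}(\Gamma_0-I)+\tfrac T2\mathrm{tr}(A\Gamma_0A^\top)\le(T+1)\sigma^2=o(p^a).$$

If $a=0$, the cores $\pm\sigma e_1e_1^\top$ are $o(1)$ apart in total variation. One of their two success probabilities is then at most $1/2+o(1)$.

If $a>0$, let $m=\lfloor p^a/2\rfloor$. Hoeffding's inequality for random sign vectors gives, for large $m$, at least $e^{m/20}$ unit vectors $z\in\mathbb R^m$ whose pairwise inner products are at most $1/2$ in absolute value. Use the cores $\sigma zz^\top$, $\sigma ze_{m+1}^\top$ or $\sigma e_{m+1}z^\top$, according as $a$ equals $a_c$, $a_r$ or $a_p$. They are at least $\sigma$ apart in Frobenius norm. By Fano's inequality, the average success probability tends to zero.

*Step 3. (Parameters of the reduction)*

For (b) and (c) we may assume that $\theta\ge\theta_{\rm stat}$. Then $\theta<2\nu+\alpha+\alpha'$ for one of the following pairs, ordered so that $\alpha\ge\alpha'$.

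- The *square case* has $\alpha=\alpha'=\bar a_c$ and occurs in (b).
- The *rectangular case* has the pair $\bar a_r,\bar a_p$ in (b), and the pair $\max(\bar a_c,\bar a_r),\max(\bar a_c,\bar a_p)$ in (c).

Since $\theta\ge2\nu+\alpha$, we have $\alpha'>0$. Fix

$$0<\delta<\min\{\alpha',\ 2\nu,\ (2\nu+\alpha+\alpha'-\theta)/2\},\qquad\kappa=\frac{\alpha-\delta}{2\alpha-\delta}<\frac12 .$$

Given a graph on $n$ vertices, put $k=\lfloor n^\kappa\rfloor$ and $p=\lceil n^{1/(2\alpha-\delta)}\rceil$. Then $n\sim p^{2\alpha-\delta}=o(p)$ and $k\sim p^{\alpha-\delta}$.

Apply Lemma B.1. In the square case keep both matrices whole, so that $n_1=n_2=n$. In the rectangular case keep their first $n_1=\lfloor n/2\rfloor$ rows and last $n_2=\lfloor p^{\alpha+\alpha'-\delta}/3\rfloor$ columns. Up to total variation $o(1)$, we obtain

$$M_i=\mu1_I1_J^\top+G_i,\qquad i=1,2,$$

where $G_1$ and $G_2$ are independent standard Gaussian matrices. Without a clique, $I$ and $J$ are empty. In the square case, $I=J$.

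With a clique, $|I|$ and $|J|$ have known means $k_1\asymp p^{\alpha-\delta}$ and $k_2\asymp p^{\alpha'-\delta}$. Their variances are at most of the same orders, so $|I|/k_1\to1$ and $|J|/k_2\to1$ in probability. Put

$$\xi=\mu\sqrt{k_1k_2},\qquad\tau=\frac{3\sigma}{2\xi},\qquad u=\frac{1_I}{\sqrt{|I|}},\qquad v=\frac{1_J}{\sqrt{|J|}} .$$

Then $\tau M_1=\rho uv^\top+\tau G_1$ with $\rho=(3/2+o_P(1))\sigma$. The choice of $\delta$ gives

$$\xi\to\infty,\qquad\tau^2(T+n_2)\to0.\tag{B.1}$$

*Step 4. (Simulating the time series)*

Apply Lemma B.2 to $\tau M_1$. With a clique, and conditionally on $(I,J)$, it answers each query $x_t$ with $w_t=\rho uv^\top x_t+\omega_t$, where the $\omega_t$ are independent standard Gaussian vectors. We use one of three arrangements.

1. *Square case.* Draw $y_0\sim N(0,I)$, query $x_t=y_{t-1}$ and set $y_t=w_t$. This is a VAR(1) with transition matrix $\rho uu^\top$. Its initial law is within $O(\rho^2)=o(1)$ of the stationary law in total variation.

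2. *Rectangular case, with $\alpha$ on the response side.* Draw i.i.d. standard Gaussian queries and set $y_t=(w_{t-1},x_t)$. This is a stationary VAR(1) with response loading $u$, predictor loading $v$, singular value $\rho$ and identity innovation covariance.

3. *Rectangular case, with $\alpha$ on the predictor side.* Use the same queries and set $y_t=(w_t,x_{t-1})$. Gaussian conditioning gives
$$x_t=\frac{\rho}{1+\rho^2}\,vu^\top w_t+\omega_t',\qquad\omega_t'\sim N\Big(0,\ I-\frac{\rho^2}{1+\rho^2}vv^\top\Big),$$
with $\omega'_t$ independent of $w_t\sim N(0,I+\rho^2uu^\top)$. Thus $y_t$ is a stationary VAR(1) with i.i.d. innovations $(w_t,\omega_{t-1}')$. Its response loading is $v$, its predictor loading is $u$, and its singular value is $\rho/(1+\rho^2)$.

In arrangements 2 and 3, the matrix $X$ of queries is standard Gaussian. In arrangement 1, $X=\sum_{j\ge0}(\rho uu^\top)^jEH^j$, where $E$ is standard Gaussian and $H$ shifts columns, so $\|X\|\le2\|E\|$ when $\rho\le 1/2$. In every case $\mathbb E\|X\|\lesssim\sqrt{T+n_2}$. By (B.1) and Markov's inequality, the total variation error in Lemma B.2 is $o(1)$.

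Extend the series as in Step 1. With probability tending to one over $(I,J)$, its conditional law is within $o(1)$ of a member of the required class.

*Step 5. (The test)*

Suppose that a polynomial-time estimator succeeds, and run it on the simulated series. A known block of the true coefficient matrix, or its transpose, equals $\rho'uv^\top$ with $\rho'\ge0.7\sigma$. Let $\widehat B$ be its estimate. Declare that a clique is present if

$$\langle\widehat B,M_2\rangle>\tfrac12\xi\|\widehat B\|_{\rm F}.$$

The matrix $G_2$ is independent of $(\widehat B,I,J)$. Without a clique, the test therefore errs with probability at most $\mathbb P\{N(0,1)>\xi/2\}+o(1)=o(1)$.

With a clique, $\|\widehat B-\rho'uv^\top\|_{\rm F}\le\sigma/10$ with probability at least $2/3-o(1)$. On this event $\langle\widehat B,uv^\top\rangle\ge\frac34\|\widehat B\|_{\rm F}>0$. The ratio $\langle\widehat B,M_2\rangle/\|\widehat B\|_{\rm F}$ is then conditionally normal, with variance one and mean at least $(3/4-o_P(1))\xi$.

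The two error probabilities thus sum to at most $1/3+o(1)$. Since $p$ and $T$ are polynomial in $n$, this contradicts Assumption 4. ∎

### B.2 Proof of Theorem 3

Use the rectangular case of Step 3 above, with $\alpha=a_p$ and $\alpha'=a_c$. Let

$$h_1=\tfrac12(1,0)^\top,\qquad h_2=\tfrac12(1,-1)^\top,\qquad h_3=\tfrac12(0,1)^\top .$$

Draw i.i.d. standard Gaussian matrices $X_t\in\mathbb R^{n_2\times2}$, and query $x_t=\sum_{k=1}^3X_{t+k}h_k$. We have

$$\sum_k\|h_k\|^2=1,\qquad h_1^\top h_2+h_2^\top h_3=0,\qquad h_1^\top h_3=0 .$$

The queries are therefore i.i.d. standard Gaussian, and Lemma B.2 applies as before. Set $y_t=(w_t,\mathrm{vec}\,X_t)$, padded with independent white noise.

Put $z_t=X_t^\top v\in\mathbb R^2$ and

$$f_t=u^\top w_t=\rho\sum_{k=1}^3h_k^\top z_{t+k}+u^\top\omega_t .$$

Define $C$ and $P$ by $z_t=C^\top y_t$ and $f_t=P^\top y_t$. They have $2|J|\le s_c$ and $|I|\le s_p$ nonzero rows, with probability tending to one. The components of $y_t$ orthogonal to $[C\ P]$ are independent white noise. Also, $f_t$ is uncorrelated with the entire past, so only $z_t$ is predictable.

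For $j=1,2,3$, define

$$o_j=f_{t-j}-\rho\sum_{k<j}h_k^\top z_{t-j+k}=\rho\sum_{k\ge j}h_k^\top z_{t-j+k}+u^\top\omega_{t-j}.$$

The past is generated by $o=(o_1,o_2,o_3)^\top$ together with variables independent of $(o,z_t)$. Hence

$$\mathbb E(z_t\mid y_{t-1},y_{t-2},\dots)=\rho\,[h_1\ h_2\ h_3]\,\mathrm{var}(o)^{-1}o,\qquad\mathrm{var}(o)=I_3+O(\rho^2).$$

The series is thus a stationary Gaussian VAR(3) of the form (4.2), with $\|\Sigma_\varepsilon-I\|=O(\rho^2)$. In the equation for $z_t$, the coefficient of $f_{t-j}$ is $\rho h_j+O(\rho^3)$. The coefficients of $z_{t-1}$, $z_{t-2}$ and $z_{t-3}$ are, respectively,

$$-\rho^2[h_2\ h_3][h_1\ h_2]^\top+O(\rho^4),\qquad O(\rho^2),\qquad0 .$$

It follows that $\|A_k\|\le2\sigma$ and $\sigma_2([A_1\ A_2\ A_3])\gtrsim\sigma$. The matrix $[h_2\ h_3][h_1\ h_2]^\top$ is invertible. So, for any $x=Cz+Pf$,

$$\rho|f|\lesssim\|A_3x\|,\qquad\rho^2\|z\|\lesssim\|A_1x\|+\rho|f| .$$

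This gives $\sigma_3([A_1^\top\ A_2^\top\ A_3^\top])\gtrsim\sigma^2$, and the model belongs to the stated class.

Finally, the block of $A_1$ leading from $w_{t-1}$ to the first column of $X_t$ is $\rho'vu^\top$, where $\rho'=\rho/2+O(\rho^3)\ge0.7\sigma$ with probability tending to one. Step 5 above completes the proof. ∎

### B.3 Auxiliary lemmas

The first lemma is a version of the Gaussianization and diagonal-planting arguments of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018, 2019).

**Lemma B.1.** *Let $k=o(\sqrt n)$ and $\mu=1/(2\log n)$. A graph on $n$ vertices can be mapped in randomized polynomial time to two $n\times n$ matrices that, up to total variation $o(1)$, equal $\mu1_S1_S^\top+G_i$, $i=1,2$. Here $S$, $G_1$, $G_2$ are independent, and the $G_i$ have i.i.d. standard normal entries. Under $G(n,1/2)$, the set $S$ is empty. With a planted $k$-clique, $|S|\sim\mathrm{Bin}(k,1/2)$ and $S$ is uniform given its size.*

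*Proof.* Draw independent fair bits $\chi_1,\dots,\chi_n$ and place them on the diagonal of the adjacency matrix. Keep the entry $(i,j)$, $i<j$, if $\chi_i=\chi_j=1$, and otherwise replace it by a fresh fair bit. Without a clique, all entries on and above the diagonal are now independent fair bits.

With a clique $S_0$, put $S=\{i\in S_0:\chi_i=1\}$. Given $S$, the off-diagonal entries equal one inside $S$, are independent fair bits elsewhere, and are independent of the diagonal. The diagonal equals one on $S$. On $S^c$ it consists of fair bits, except for zeros on a uniformly random subset of size $k-|S|$.

The $\chi^2$ divergence of this last law from fair bits is $\mathbb E2^{|S'\cap S''|}-1$, where $S'$ and $S''$ are independent copies of that subset. Comparing the hypergeometric law with the binomial bounds it by $e^{k^2/(n-k)}-1=o(1)$.

Let $\phi_m$ be the $N(m,1)$ density. Replace each one by a draw from $\phi_{2\mu}$, and each zero by a draw from the density proportional to $(2\phi_0-\phi_{2\mu})_+$. The negative part of $2\phi_0-\phi_{2\mu}$ is supported on $x>(\log2)\log n$ and has mass $o(n^{-2})$. A fair bit therefore becomes standard normal up to total variation $o(n^{-2})$.

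Finally, append three fresh standard normals to each entry and multiply by a $4\times4$ orthogonal matrix whose first column is $(1,1,1,1)^\top/2$. This yields four independent normals with half the original mean. Use them for the positions $(i,j)$ and $(j,i)$ of the two matrices, discarding two when $i=j$. ∎

**Lemma B.2.** *Let $B$ be an unknown matrix. Consider an experiment with finitely many rounds, in which $x_t$ is chosen from the past and independent randomness, and $w_t=Bx_t+\omega_t$ is observed with fresh standard Gaussian noise $\omega_t$. Given only $\tau$ and $M=B+\tau G$, with $G$ standard Gaussian, the answers can be simulated in polynomial time. The total variation error is at most the probability, in the experiment, that $\|\sum_tx_tx_t^\top\|\ge\tau^{-2}$.*

*Proof.* We maintain a pair $(M,\Lambda)$ such that, given the history, the rows of $M-B$ are independent $N(0,\Lambda^{-1})$. Initially $\Lambda=\tau^{-2}I$.

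On a query $x$, compute $q=x^\top\Lambda^{-1}x$. If $q\ge1$, stop and output zeros. Otherwise draw a fresh standard Gaussian vector $g$ and set

$$w=Mx+\sqrt{1-q}\,g,\qquad M^+=M-\frac{g\,x^\top\Lambda^{-1}}{\sqrt{1-q}},\qquad\Lambda^+=\Lambda-xx^\top .$$

Let $z^\top$ be the $i$-th row of $M-B$. The $i$-th entry of $w-Bx$ is $x^\top z+\sqrt{1-q}\,g_i$, which has variance one. The corresponding row of $M^+-B$ is the transpose of $z-\Lambda^{-1}xg_i/\sqrt{1-q}$. The two are jointly Gaussian with covariance $\Lambda^{-1}x-\Lambda^{-1}x=0$, and the row has covariance matrix

$$\Lambda^{-1}+\frac{\Lambda^{-1}xx^\top\Lambda^{-1}}{1-q}=(\Lambda^+)^{-1}.$$

Thus $w$ has the correct conditional law, and the invariant continues to hold after $w$ is revealed.

The condition $q<1$ is equivalent to $\Lambda^+\succ0$. The simulated and true laws therefore agree on the event $\|\sum_tx_tx_t^\top\|<\tau^{-2}$, which proves the bound. ∎
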